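# Regularity of Optimal Shapes for 2D Parabolic Optimal Design Problems with a Positive Area Cost

Claude

*Autonomous unpublished manuscript*

**Summary.** We study optimal shapes for the 2D heat equation with Dirichlet conditions in Šverák's class, formed by the open subsets of a box that have a bounded number of holes. The box is smooth and the data are $C^2$. The cost is an integral of the state that charges area with a positive weight. No sign condition on the source or the initial datum is imposed, and no monotonicity, convexity or nondegeneracy condition. We prove that, apart from isolated boundary points, every local minimizer is bounded by finitely many arcs with Hölder continuous tangent. The only possible singularities are tangential contacts between two sides of the domain and finitely many inward cusps or slit tips. Consequently Hadamard's boundary formula holds at every such shape. The same results are obtained for the Poisson equation. The proof rests on an infinite family of conservation laws for a quadratic differential.

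## 1 Introduction

In an optimal design problem the unknown is the open set on which a partial differential equation is solved. For planar Dirichlet problems, V. Šverák [20] showed that very general costs have minimizers once the number of holes is bounded. Finite element approximations of these minimizers were shown to converge by D. Chenais and E. Zuazua [9] in the elliptic case, and by M. Cea and E. Zuazua [7] for the heat equation.

These results do not describe the minimizers. A domain with few holes may have a fractal boundary, even one of positive area. The usual algorithms, on the other hand, rely on Hadamard's formula, which involves normal derivatives. This mismatch is pointed out in [7, Section 5.1]. We show that it disappears at the optimal shapes when the cost charges area.

The setting is the following.

- $\mathcal C\subset\mathbf R^2$ is a bounded domain with $C^\infty$ boundary, and $T>0$.
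- $\mathcal O^N$ is the class of open sets $\Omega\subset\mathcal C$ such that $\overline{\mathcal C}\setminus\Omega$ has at most $N$ connected components.
- Given $f\in C^2([0,T]\times\mathbf R^2)$ and $\psi_0\in C^2(\mathbf R^2)$, the state $u\in L^2(0,T;H^1_0(\Omega))$ solves
$$u_t-\Delta u=f\ \text{ in }\Omega\times(0,T),\qquad u(0)=\psi_0 .\tag{1}$$
The datum $\psi_0$ need not vanish on $\partial\Omega$. States are always extended by zero.
- Given $C^2$ functions $L(t,x,z)$ and $g(x,z)$, the cost is
$$J(\Omega)=\int_0^T\!\!\int_\Omega L(t,x,u)\,dx\,dt+\int_\Omega g(x,u(T))\,dx .\tag{2}$$
- The weight of the area in the cost is positive:
$$\Lambda(x):=\int_0^TL(t,x,0)\,dt+g(x,0)>0\quad\text{on }\overline{\mathcal C}.\tag{3}$$

Up to additive constants, the following costs are included. Here $\lambda>0$ and $u_d$ is a smooth target.

- The compliance, with either sign: $\pm\int_0^T\!\int_\Omega fu+\lambda|\Omega|$.
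- The tracking cost $\int_0^T\!\int_{\mathcal C}|u-u_d|^2+\lambda|\Omega|$.
- The identification cost $\frac12\int_0^T\!\int_{\mathcal C}|\nabla(u-u_d)|^2+\lambda|\Omega|$. By the energy identity it has the form (2), with $L=(\frac12f+\Delta u_d)z$ and $g=\lambda+\frac14(\psi_0^2-z^2)$. Here $\lambda=0$ is allowed if $\psi_0$ has no zeros in $\overline{\mathcal C}$.

The optimal design problem is
$$\min_{\Omega\in\mathcal O^N}J(\Omega),\tag{4}$$
and the adjoint state $p\in L^2(0,T;H^1_0(\Omega))$ is defined by
$$-p_t-\Delta p=-L_z(t,x,u),\qquad p(T)=-g_z(x,u(T)).\tag{5}$$

Our main result, Theorem 1, describes any local minimizer of (4), under the above assumptions, near each of its non-isolated boundary points, including those on $\partial\mathcal C$. The boundary there is a single $C^{1,\alpha}$ graph or a pair of tangent $C^{1,\alpha}$ graphs, except at finitely many tips of interior angle $2\pi$. Corners, triple junctions and spirals cannot occur. If (3) is replaced by $\Lambda\equiv0$, every member of $\mathcal O^N$ is optimal for some smooth cost (Remark 1).

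The regularity theory of Dirichlet optimal shapes grew out of the work of Alt and Caffarelli [1], and it mostly concerns energies and monotone functions of eigenvalues (see [5], [15]). Two-phase branch points were treated in [19] and [11], and contact with the box in [8]. For integral costs that are not energies, the closest result is due to Buttazzo, Maiale, Mazzoleni, Tortone and Velichkov [6]. They work among all open sets and in any dimension, with the Poisson equation, a cost affine in the state, and nonnegative comparable sources for the state and its adjoint. Jerison and Kamburov [14] study classical planar solutions with simply connected positive phase. Conformal methods are applied to branch points in [12], and non-minimizing Bernoulli problems are studied in [10]. We know of no published regularity theorem for (4) or for its elliptic analogue with a general cost.

Two features of (4) obstruct the usual approach. Competitors may not create holes. Moreover, the free boundary condition involves $\int_0^T\partial_nu\,\partial_np\,dt$, a quantity that controls neither $u$ nor $p$. We therefore work with the single complex function
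$$Q=4\int_0^T\partial u\,\partial p\,dt,\qquad \partial=\tfrac12(\partial_1-i\partial_2),\tag{6}$$
in the spirit of Schiffer's method for univalent functions [18]. The optimality conditions turn out to give a conservation law for every positive power of $Q/\Lambda$. These laws bound the mean oscillation of all the powers by the same constant, on suitably shrinking discs. Repeated squaring then gives Hölder continuity, with no blow-up or flatness argument.

Section 2 contains the analytic tools, including the squaring lemma. In Section 3 we show that the conformal map onto an optimal shape is Lipschitz. In Section 4 we compute the variations of $J$ and derive the conservation laws. The main theorem is stated and proved in Section 5, and Section 6 contains some final comments.

## 2 Preliminaries

### 2.1 Hausdorff convergence and optimal shapes

Let $d_{H^c}(\Omega,\Omega')$ be the Hausdorff distance between $\overline{\mathcal C}\setminus\Omega$ and $\overline{\mathcal C}\setminus\Omega'$. By [20], $\mathcal O^N$ is compact for this distance, and the Dirichlet resolvents converge along convergent sequences. So do the heat semigroups at each positive time. Thus $J(\Omega)-\int_\Omega\Lambda$ is continuous on $\mathcal O^N$. Since $\int_\Omega\Lambda$ is lower semicontinuous, (4) has a solution.

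**Definition 1.** *An optimal shape is a non-empty $\Omega\in\mathcal O^N$, without isolated boundary points, such that $J(\Omega)\le J(\Omega')$ for all $\Omega'\in\mathcal O^N$ with $d_{H^c}(\Omega,\Omega')$ small enough.*

Excluding isolated points is only a normalization. Points have zero capacity and zero area. Hence, if a local minimizer has $k$ isolated boundary points, filling them gives a local minimizer in $\mathcal O^{N-k}$ with the same state and cost.

We shall use the following observation. If we remove from $\Omega$ a relatively closed connected set whose closure meets $\partial\Omega$, the number of components of the complement does not increase. If the removed set lies within distance $\varepsilon$ of $\partial\Omega$, then $\Omega$ moves by at most $\varepsilon$ in $d_{H^c}$.

### 2.2 Dependence of the cost on the domain

Let $S(t)$ be the Dirichlet heat semigroup of a bounded open set $\Omega$. It is symmetric and positive, it contracts every $L^r$, and it increases with $\Omega$. The Gaussian bound on the time derivative of its kernel [16, Chapter 6] gives
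$$\|\Delta S(t)\psi\|_\infty\le Ct^{-1}\|\psi\|_\infty ,\tag{7}$$
with an absolute constant. If $v_t-\Delta v=F$ and $v(0)=\psi$, differentiation of Duhamel's formula gives
$$\|\Delta v(t)\|_r\le\|\Delta S(t)\psi\|_r+2\sup_{s\le t}\|F(s)\|_r+\int_0^t\|F_t\|_r\,ds .\tag{8}$$

The torsion function $w=\int_0^\infty S(t)1\,dt$ solves $-\Delta w=1$ in $H^1_0(\Omega)$, and $S(t)1\le w/t$. The functions $u$ and $p$ are bounded, and
$$|u(t)|\le C\,(S(t)1+w),\qquad |p(t)|\le C\,(S(T-t)1+w),\tag{9}$$
with bounds that do not depend on $\Omega\subset\mathcal C$.

**Lemma 1.** *For all open sets $\Omega'\subset\Omega\subset\mathcal C$ and all $v\in H^1_0(\Omega')$,*
$$J(\Omega')-J(\Omega)\le-\int_{\Omega\setminus\Omega'}\Lambda+C\int_\Omega|\nabla(w-v)|^2 .$$

*Proof (of Lemma 1).* Primes refer to $\Omega'$. Put $\omega(t)=\int(S(t)1-S'(t)1)\,dx$ and $I=\int(w-w')\,dx=\int_0^\infty\omega$. Since $S-S'$ is positive,
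$$\|u(t)-u'(t)\|_1\le C(\omega(t)+I).$$
The identity
$$S(t+s)-S'(t+s)=(S(t)-S'(t))S(s)+S'(t)(S(s)-S'(s))$$
shows that $\omega$ is subadditive. Hence $T\omega(T)\le\int_0^T(\omega(t)+\omega(T-t))\,dt\le2I$. It follows that $J(\Omega')-J(\Omega)\le-\int_{\Omega\setminus\Omega'}\Lambda+CI$. Finally, $w'$ is the orthogonal projection of $w$ on $H_0^1(\Omega')$, so $I=\|\nabla(w-w')\|_2^2\le\|\nabla(w-v)\|_2^2$. $\square$

### 2.3 Two lemmas on the Cauchy–Riemann operator

We identify $\mathbf R^2$ with $\mathbf C$. Let $\mathcal K$ be the Cauchy transform and $\mathcal B=\partial\mathcal K$ the Beurling transform, whose kernel is $-1/(\pi z^2)$. We recall the following facts for compactly supported $v$ (see [3, Chapter 4]).

- One has $\bar\partial\mathcal Kv=v$ and $\bar\partial\mathcal Bv=\partial v$.
- $\mathcal B$ is an isometry of $L^2$ and is bounded from $L^\infty$ to BMO.
- For $2<r<\infty$, the $C^{1-2/r}$ seminorm of $\mathcal Kv$ is at most $C_r\|v\|_r$. A locally integrable $F$ with $\bar\partial F\in L^r$ is locally in $W^{1,r}\subset C^{1-2/r}$.
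- The mean of $\mathcal Bv$ over a disc $B$ of centre $x$ equals $\mathcal B(v1_{\mathbf C\setminus B})(x)$. This follows from the explicit formula for $\mathcal B1_B$.

The first lemma is the argument of Andersson, Lindgren and Shahgholian [2] for the no-sign obstacle problem, written in complex notation.

**Lemma 2.** *Let $v\in L^\infty$ vanish outside a bounded measurable set $K$. If $\mathcal Bv$ is essentially bounded on $K\cap B(0,2R)$, then it is essentially bounded on $B(0,R)$.*

*Proof (of Lemma 2).* Fix $x\in B(0,R)$. Let $B_k=B(x,2^{-k}R)$ and $\lambda_k=|K\cap B_k|/|B_k|$, and let $m_k$ be the mean of $\mathcal Bv$ over $B_k$. With constants independent of $x$, we have $|m_0|\le C$ and $|m_{k+1}-m_k|\le C\lambda_k$.

On $B_{k+1}$ the function $\mathcal B(v1_{\mathbf C\setminus B_k})$ differs from $m_k$ by at most $C$. Hence $|\mathcal B(v1_{B_k})|\ge|m_k|-C$ on $K\cap B_{k+1}$, and the $L^2$ isometry gives
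$$(|m_k|-C)_+^2\,\lambda_{k+1}\le C\lambda_k .$$
So there is $C_1$ such that $\lambda_{k+1}\le\lambda_k/2$ whenever $|m_k|\ge C_1$. Along any run of consecutive indices with $|m_k|\ge C_1$, the total change of $m_k$ is therefore at most $2C$. Thus $(m_k)$ is bounded uniformly in $x$, and we conclude by Lebesgue's differentiation theorem. $\square$

The second lemma is the core of the paper.

**Lemma 3.** *There is an absolute constant $\alpha\in(0,\frac15]$ with the following property. Let $O\subset B(0,1)$ be open, $0\notin O$, and $d(x)=\operatorname{dist}(x,B(0,1)\setminus O)$. Let $Z$ be continuous in $O$, with*
$$|Z|\le M,\qquad|Z|^{-1}\le1+d^{1/10},\qquad\bar\partial Z=\kappa Z,\qquad\|\kappa\|_{L^{5/2}(O)}\le1 .$$
*Assume that, for every integer $a\ge1$, the functions $F=Z^a1_O$ and $G=\bar Z^{1-a}1_O$ satisfy*
$$\bar\partial F-\partial G=a\kappa F+(a-1)\bar\kappa G\tag{10}$$
*as distributions in the whole disc. Then the holomorphic function $h=Ze^{-s}$, where $s=\mathcal K(\kappa1_O)$, satisfies*
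$$|h'/h|\le C(M)\,d^{\alpha-1}\quad\text{in }O\cap B(0,\tfrac12).$$

*Proof (of Lemma 3).* Fix $x\in O\cap B(0,\frac12)$, and write $d=d(x)$, $B_r=B(x,r)$ and $\beta=1/10$. Let $(F)_r$ be the mean of $F$ over $B_r$, and $\|F\|_{m,r}$ its $L^m$ norm for the normalized area of $B_r$. In this proof $c$ and $C$ are absolute constants.

*Step 1: one power.* There is an absolute $A\ge2$ with the following property. If $d\le r\le\frac12$, $ar^\beta\le2$, $\Theta\ge2$ and $\|F\|_{20,r}\le\Theta$, then
$$\|F-(F)_{r'}\|_{40,r'}\le A\quad\text{for all }r'\le r\,\Theta^{-10}.\tag{11}$$

Indeed, $|G|\le(1+(2r)^\beta)^a\le C$ on $B_r$. By Hölder's inequality the right-hand side $E$ of (10) has norm at most $Ca\Theta$ in $L^{20/9}(B_r)$. In $B_r$ we have
$$F=H+\mathcal B(G1_{B_r})+\mathcal K(E1_{B_r}),$$
with $H$ holomorphic. The second term is bounded by $C$ in BMO and in $\|\cdot\|_{2,r}$. The third has $C^\beta$ seminorm at most $Ca\Theta$, and modulus at most $Ca\Theta r^\beta\le C\Theta$ on $B_r$. Hence $\|H\|_{1,r}\le C\Theta$, and $|H'|\le C\Theta/r$ on $B_{r/2}$. By the John–Nirenberg inequality, for $r'\le r/2$ the left-hand side of (11) is at most $C(1+\Theta(r'/r)^\beta)$. This proves (11).

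*Step 2: repeated squaring.* Let $r_0=\frac12(M+2)^{-10}$. If $d>r_0$, the conclusion follows from Cauchy's estimate, since $c\le|h|\le CM$. So assume $d\le r_0$, and define
$$F_k=Z^{2^k}1_O,\qquad M_k=A+|(F_k)_{r_k}|,\qquad r_{k+1}=r_kM_k^{-20}.$$
By induction,
$$2^{k+1}r_{k+1}^\beta\le2M_k^{-2}\le1.\tag{12}$$
Let $n$ be the last index with $r_n\ge d$. We claim that, for $k\le n$,
$$\|F_k-(F_k)_{r'}\|_{40,r'}\le A\quad\text{for all }r'\le r_k.\tag{13}$$
For $k=0$ this is Step 1 with $r=\frac12$ and $\Theta=M+2$. If it holds for some $k<n$, then $F_{k+1}=F_k^2$ satisfies $\|F_{k+1}\|_{20,r_k}\le M_k^2$. Step 1 with $r=r_k$ and $\Theta=M_k^2$ then gives (13) for $k+1$.

Let $k\le n$ and $r_{k+1}\le r'\le r_k$. Summing (13) over dyadic radii, and expanding the square, we get respectively
$$|(F_k)_{r'}-(F_k)_{r_k}|\le C\log M_k,\qquad|(F_{k+1})_{r'}-(F_k)_{r'}^2|\le A^2.\tag{14}$$
It follows that
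$$cM_k^2\le M_{k+1}\le CM_k^2 .$$
For the lower bound we use (14) when $M_k$ is large, and $M_{k+1}\ge A$ otherwise. In particular $M_k\le CM_{k+1}/M_k$, so $M_0\cdots M_{n-1}\le C^nM_n$. Therefore, for an absolute $\alpha\in(0,\frac15]$,
$$\frac{r_0}{d}\le\frac{r_0}{r_{n+1}}=(M_0\cdots M_n)^{20}\le(C^nM_n^2)^{20}\le(2^nM_n)^{1/\alpha}.\tag{15}$$
We also have $2^nr_n^\beta M_n\le C$. This follows from (12) and $M_n\le CM_{n-1}^2$ if $n\ge1$, and from the choice of $r_0$ if $n=0$.

*Step 3: conclusion.* The function $Y=F_n\exp(2^n(s(x)-s))$ is a constant multiple of $h^{2^n}$ in $B_d\subset O$. In this disc
$$2^n|s(x)-s|\le C2^nd^\beta\le C/M_n.$$
By (14), the mean $m=(F_n)_d$ satisfies $M_n/2-C\le|m|\le CM_n$. Hence (13) gives $\|Y-m\|_{1,d}\le C$. Since $Y$ is holomorphic,
$$|Y(x)-m|+d\,|Y'(x)|\le C .$$
Moreover $|Y(x)|=|Z(x)|^{2^n}\ge\exp(-2^nd^\beta)\ge e^{-1}$. The two lower bounds on $|Y(x)|$ together give $|Y(x)|\ge cM_n$. By (15),
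$$d\,\Big|\frac{h'(x)}{h(x)}\Big|=\frac{d\,|Y'(x)|}{2^n|Y(x)|}\le\frac C{2^nM_n}\le C\Big(\frac d{r_0}\Big)^\alpha.\qquad\square$$

## 3 Preliminaries on the conformal representation of optimal shapes

From now on $\Omega$ is an optimal shape, and constants may depend on it. By Lemma 1 and (3), if $\Omega'\subset\Omega$ belongs to $\mathcal O^N$ and is close to $\Omega$, then
$$|\Omega\setminus\Omega'|\le C\int_\Omega|\nabla(w-v)|^2\quad\text{for all }v\in H^1_0(\Omega').\tag{16}$$
This is a restricted form of Bucur's subsolution property [5].

Removing a component $\Omega_i$ of small area gives $|\Omega_i|\le C\int_{\Omega_i}w\le C|\Omega_i|^2$, by the Saint-Venant inequality. Hence $\Omega$ has finitely many components. Each is finitely connected, and no component of its complement is a point. By Koebe's theorem there is a conformal bijection
$$\phi:D\to\Omega,$$
where $D$ is a finite union of bounded domains with disjoint closures, each bounded by finitely many disjoint circles.

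We write $\delta=\operatorname{dist}(\cdot,\partial D)$ and $d=\operatorname{dist}(\cdot,\partial\Omega)$. The outer normal of $D$ is $\nu$, and $\mu$ is the measure with density $|\phi'|^2$ on $D$. The compositions of $u,p,w$ with $\phi$ are $U,P,W$. Composition with $\phi$ preserves Dirichlet integrals and maps $H^1_0(\Omega)$ onto $H^1_0(D)$.

**Proposition 1.** *One has $c\,\delta\le|\phi'|\le C$ and $c\,\delta^2\le d\circ\phi\le C\delta$ in $D$. In particular $\phi$ has a Lipschitz extension to $\overline D$, and $\phi(\partial D)=\partial\Omega$.*

*Proof (of Proposition 1).* Put
$$m(r)=\sup_{\xi\in\partial D}\mu(B(\xi,r)),\qquad\Sigma(r)=\sum_{k\ge0}2^{-k}m(2^kr).$$
Both functions are nondecreasing and tend to $0$ with $r$. By subharmonicity,
$$|\phi'|^2\le C\,m(2\delta(\zeta))/\delta(\zeta)^2\quad\text{on }B(\zeta,\delta(\zeta)/2).\tag{17}$$
The Green function of $D$ is at most $C\log(1+\delta(\zeta)/|\zeta-\zeta'|)$, and $-\Delta W=|\phi'|^2$. Using (17) near $\zeta$ and dyadic annuli elsewhere, we obtain $W\le C\,\Sigma(\delta)$.

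Let $\xi\in\partial D$ and let $r$ be small. The set $\Omega'=\phi(D\setminus\overline B(\xi,r))$ is allowed in (16), by Section 2.1. Choose $0\le\eta\le1$ equal to $1$ near $\overline B(\xi,r)$, supported in $B(\xi,2r)$, with $|\nabla\eta|\le C/r$. Taking $v\circ\phi=(1-\eta)W$, we find
$$\mu(B(\xi,r))\le C\int_D|\nabla(\eta W)|^2=C\int_DW^2|\nabla\eta|^2+C\int_D\eta^2W\,d\mu\le C\,\Sigma(2r)^2 .$$
Consequently
$$\Sigma(r)=m(r)+\tfrac12\Sigma(2r)\le\tfrac12\Sigma(2r)\,\bigl(1+C\,\Sigma(2r)\bigr).$$
As $\Sigma$ tends to $0$, the sequence $\Sigma(2^{-k})$ decays geometrically. The product $\prod_k(1+C\Sigma(2^{-k}))$ then converges, so $\Sigma(r)\le Cr$ and $m(r)\le Cr^2$. By (17), $\phi'$ is bounded.

Koebe's distortion theorem [17], applied in discs of a fixed radius tangent to $\partial D$ from inside, gives $|\phi'|\ge c\delta$. The one-quarter theorem gives $d\circ\phi\ge\frac14\delta|\phi'|$. The upper bound for $d\circ\phi$ follows from the Lipschitz bound. $\square$

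We shall use the classical estimates
$$\|V\|_{C^{1,1/2}(\overline D)}\le C\|\Delta V\|_\infty,\qquad\|\nabla V\|_\infty^2\le C\|V\|_\infty\|\Delta V\|_\infty\tag{18}$$
for $V\in H^1_0(D)$; see [4, Lemma A.2] for the second. Their constants are uniform under small smooth perturbations of $D$.

We fix smooth cut-off functions $0\le\chi_\varepsilon\le1$ on $D$, equal to $0$ for $\delta\le\varepsilon$ and to $1$ for $\delta\ge2\varepsilon$, with $|\nabla\chi_\varepsilon|\le C/\varepsilon$. We also regard them as functions on $\Omega$. Finally, we define
$$Q_D=4\int_0^T\partial U\,\partial P\,dt=(Q\circ\phi)\,\phi'^2,\qquad\rho=\int_0^T\partial_\nu U\,\partial_\nu P\,dt,$$
$$\ell=1+\int_0^T\Big(|\Delta u|\circ\phi\;\|\nabla P(t)\|_\infty+|\Delta p|\circ\phi\;\|\nabla U(t)\|_\infty\Big)dt .$$

**Lemma 4.** *The function $Q_D$ is continuous on $\overline D$ and equals $\rho\,\bar\nu^2$ on $\partial D$. Moreover $|\bar\partial Q_D|\le\ell|\phi'|^2$, and $\ell\in L^r(D)$ for all $r<\infty$. Finally, $Q\in L^1(\Omega)$ and $\bar\partial Q\in L^{5/2}(\Omega)$.*

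*Proof (of Lemma 4).* By (7) and (8), $\|\Delta u(t)\|_\infty\le C/t$. The time derivative of the source in (5) is bounded by $C(1+|\Delta u|)$, so
$$\|\Delta p(t)\|_\infty\le C\big((T-t)^{-1}+\log(T/t)\big).$$
Since $\phi'$ is bounded, (18) shows that $U(t),P(t)\in C^1(\overline D)$ for $0<t<T$, with
$$\|\nabla U(t)\|_\infty\le Ct^{-1/2},\qquad\|\nabla P(t)\|_\infty\le C\big((T-t)^{-1}+\log(T/t)\big)^{1/2}.\tag{19}$$
The first assertion follows by dominated convergence.

Both $\psi_0$ and $p(T)$ have the form $\psi=\psi_1+\psi_2$, with $\psi_1$ Lipschitz and $\psi_2\in H^1_0(\Omega)\cap L^\infty$. By the spectral theorem, with $\varepsilon=c\sqrt t$,
$$\|\Delta S(t)\psi\|_2\le t^{-1/2}\|\nabla(\chi_\varepsilon\psi_1+\psi_2)\|_2+t^{-1}\|(1-\chi_\varepsilon)\psi_1\|_2\le Ct^{-3/4}.$$
Interpolating with (7) and using (8), we get, for $2\le r<\infty$,
$$\|\Delta u(t)\|_{L^r(\Omega)}\le Ct^{-1+\frac1{2r}},\qquad\|\Delta p(t)\|_{L^r(\Omega)}\le C(T-t)^{-1+\frac1{2r}} .$$
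With (19), this gives $\ell\in L^r(\mu)$ for all finite $r$. Since $|\phi'|\ge c\delta$,
$$\int_D\ell^r\le\Big(\int_D\ell^{4r}d\mu\Big)^{1/4}\Big(\int_D|\phi'|^{-2/3}\Big)^{3/4}<\infty .$$
The bound on $\bar\partial Q_D$ follows from $\bar\partial Q_D=\int_0^T(\Delta U\,\partial P+\Delta P\,\partial U)\,dt$. Changing variables,
$$\int_\Omega|Q|=\int_D|Q_D|<\infty,\qquad\int_\Omega|\bar\partial Q|^{5/2}\le\int_D\ell^{5/2}|\phi'|^{-1/2}<\infty.\qquad\square$$

## 4 Gradient calculations without regularity assumptions

### 4.1 Inward variations

The bounded holomorphic function $\phi'$ has nonzero angular limits almost everywhere on $\partial D$.

**Proposition 2.** *Almost everywhere on $\partial D$,*
$$(\Lambda\circ\phi)\,|\phi'|^2\le\rho.\tag{20}$$

*Proof (of Proposition 2).* Let $\eta>0$ be smooth on $\partial D$. Let $D_\varepsilon$ be obtained by moving $\partial D$ inwards by $\varepsilon\eta$ along the normal, and put $\Omega_\varepsilon=\phi(D_\varepsilon)$. By Section 2.1, $J(\Omega_\varepsilon)\ge J(\Omega)$ for small $\varepsilon$. Also $|\Omega\setminus\Omega_\varepsilon|\le C\varepsilon$.

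Let $u_\varepsilon$ be the state in $\Omega_\varepsilon$, $U_\varepsilon=u_\varepsilon\circ\phi$ and $e=u_\varepsilon-u$. As in Lemma 4,
$$\|\nabla U_\varepsilon(t)\|_\infty\le Ct^{-1/2},\qquad\|U_\varepsilon(t)\|_{C^{1,1/2}(\overline{D_\varepsilon})}\le C/t.\tag{21}$$
Let $y$ solve $-y_t-\Delta y=F$ in $\Omega\times(0,\tau)$, with Dirichlet conditions and with $F$ and $y(\tau)$ bounded. Green's formula in the smooth set $\Omega_\varepsilon$ and the weak formulation in $\Omega$ give
$$\int_\Omega y(\tau)e(\tau)+\int_0^\tau\!\!\int_\Omega Fe=\int_0^\tau\!\!\int_{\partial D_\varepsilon}(y\circ\phi)\,\partial_\nu U_\varepsilon-\int_{\Omega\setminus\Omega_\varepsilon}\Big(\psi_0y(0)+\int_0^\tau fy\,dt\Big).\tag{22}$$

First take $F=0$ and $y(\tau)=\operatorname{sign}e(\tau)$. By (7) and (18), $|y\circ\phi|\le C\varepsilon(\tau-t)^{-1/2}$ on $\partial D_\varepsilon$. Hence $\|e(\tau)\|_1\le C\varepsilon$, uniformly in $\tau\in(0,T]$. By (21) and the Arzelà–Ascoli theorem, for each $t>0$,
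$$\|e(t)\|_\infty\to0,\qquad\sup_{D_\varepsilon}|\nabla U_\varepsilon(t)-\nabla U(t)|\to0 .$$
Since $e$ is uniformly bounded, we deduce that $\int_0^T\|e\|_2^2\,dt+\|e(T)\|_2^2=o(\varepsilon)$. Taylor's formula then yields
$$J(\Omega_\varepsilon)-J(\Omega)=-\int_{\Omega\setminus\Omega_\varepsilon}\Lambda+\int_0^T\!\!\int_\Omega L_z\,e+\int_\Omega g_z\,e(T)+o(\varepsilon),$$
with $L_z$ and $g_z$ evaluated along $u$.

Now take $y=p$ and $\tau=T$ in (22). The last term there is $O(\varepsilon^2)$, by (9) and $W\le C\delta$. For $\xi\in\partial D$ we have $\varepsilon^{-1}P(t,\xi-\varepsilon\eta\nu)\to-\eta\,\partial_\nu P(t,\xi)$. The bounds (19) and (21) allow us to use dominated convergence. Using also the boundary limits of $\phi'$ in the area term, we arrive at
$$0\le\lim_{\varepsilon\to0}\frac{J(\Omega_\varepsilon)-J(\Omega)}\varepsilon=\int_{\partial D}\eta\,\big(\rho-(\Lambda\circ\phi)|\phi'|^2\big).$$
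As $\eta>0$ is arbitrary, (20) follows. $\square$

### 4.2 The zeros of the quadratic differential

The next result explains why no nondegeneracy assumption is needed. Its proof uses an iteration of Hartman–Wintner type [13].

**Proposition 3.** *Near each $\xi\in\partial D$ one has $Q_D(\zeta)=(\zeta-\xi)^kR(\zeta)$, where $k\in\{0,2\}$, $R\in C^{3/4}$ and $R(\xi)\ne0$. In particular $\rho$ has finitely many zeros. Moreover, at all points of $\Omega$ close enough to $\partial\Omega$,*
$$\Lambda\le(1+Cd^{1/4})\,|Q|.\tag{23}$$

*Proof (of Proposition 3).* A Möbius change of variable multiplies $Q_D$ and $\phi'^2$ by the same nonvanishing holomorphic factor. So we may assume that $\xi=0$ and work in a small upper half-disc. On its diameter $Q_D=-\rho\le0$.

We first note the following. If $|Q_D|\le C|\zeta|^\gamma$ on the diameter, with $\gamma\ge0$, then $|\phi'|^2\le C'|\zeta|^\gamma$ in the half-disc. This follows from (20) and the maximum principle for the bounded holomorphic functions $\phi'^2/(\zeta+i\varepsilon)^\gamma$, on letting $\varepsilon\to0$.

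Suppose that $R_k=Q_D/\zeta^k$ extends continuously to $0$, as it does for $k=0$. Then $|\phi'|^2\le C|\zeta|^k$, so $|\bar\partial R_k|\le C\ell$. Since $R_k$ is real on the diameter, its Schwarz reflection has $\bar\partial$-derivative in $L^8$. Thus $R_k\in C^{3/4}$ near $0$.

If $R_k(0)=0$, then $|\phi'|^2\le C|\zeta|^{k+3/4}$, and
$$|R_{k+1}|\le C|\zeta|^{-1/4},\qquad|\bar\partial R_{k+1}|\le C\ell\,|\zeta|^{-1/4}\in L^3 .$$
After reflection the singularity at $0$ is removable, so $R_{k+1}$ is continuous and the argument can be repeated.

The process cannot reach $k=3$, because $|\phi'(ir)|\ge cr$. It therefore stops at some $k\le2$ with $R_k(0)\neq0$. Since $Q_D$ does not change sign on the diameter, $k$ is even.

For this $k$, the function $b=\phi'^2/\zeta^k$ is bounded and holomorphic. By (20), $|b|\le v:=|R_k|/(\Lambda\circ\phi)$ almost everywhere on the diameter. Near $0$ the function $v$ is positive and of class $C^{1/2}$. The Poisson inequality in the half-disc gives $|b|\le v+C\delta^{1/2}$ near $0$. Hence
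$$(\Lambda/|Q|)\circ\phi=|b|/v\le1+C\delta^{1/2}.$$
Compactness of $\partial D$ and $\delta^2\le C\,d\circ\phi$ give (23). $\square$

### 4.3 Deformations by vector fields

Let $X$ be a smooth compactly supported vector field, regarded as a complex function. Let $\Phi_\varepsilon$ be its flow, and let $J'(X)$ be the derivative of $J(\Phi_\varepsilon(\Omega))$ at $\varepsilon=0$.

**Proposition 4.** *The derivative exists, and*
$$J'(X)=2\operatorname{Re}\int_\Omega\big(\partial(\Lambda X)-\bar\partial(QX)\big)\,dx.\tag{24}$$
*It vanishes if $X$ is tangent to $\partial\mathcal C$.*

*Proof (of Proposition 4).* Let $u^\varepsilon$ be the state in $\Phi_\varepsilon(\Omega)$ composed with $\Phi_\varepsilon$. Put $j_\varepsilon=\det D\Phi_\varepsilon$ and $A_\varepsilon=j_\varepsilon D\Phi_\varepsilon^{-1}D\Phi_\varepsilon^{-\top}$. Then
$$j_\varepsilon(u^\varepsilon_t-f\circ\Phi_\varepsilon)=\operatorname{div}(A_\varepsilon\nabla u^\varepsilon),\qquad u^\varepsilon(0)=\psi_0\circ\Phi_\varepsilon .$$
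This is a $C^1$ family of invertible linear problems in $L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$. Hence $u^\varepsilon$ is differentiable in that space. With $\dot A=(\operatorname{div}X)I-DX-DX^\top$, its derivative at $0$ solves
$$\dot u_t-\Delta\dot u=\operatorname{div}(\dot A\nabla u)-\Delta u\operatorname{div}X+\nabla f\cdot X,\qquad\dot u(0)=\nabla\psi_0\cdot X .$$
The functions $u^\varepsilon$ are uniformly bounded, so we may differentiate (2) after the change of variables. We eliminate $\dot u$ by means of (5), and use the algebraic identity $\int_0^T\dot A\nabla u\cdot\nabla p\,dt=-2\operatorname{Re}(Q\,\bar\partial X)$. This gives
$$J'(X)=\int_\Omega\big(-2\operatorname{Re}(Q\,\bar\partial X)+(\Lambda+\sigma)\operatorname{div}X+b\cdot X\big)\,dx,\tag{25}$$
where
$$\sigma=\int_0^T\big(L(t,x,u)-L(t,x,0)+p\,\Delta u\big)dt+g(x,u(T))-g(x,0),$$
$$b=\int_0^T(\nabla_xL-p\nabla f)\,dt+\nabla_xg-p(0)\nabla\psi_0\in L^\infty(\Omega).$$

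By (19), $|\sigma\circ\phi|\le C\delta\ell$. Therefore $\int_\Omega|\sigma||\nabla\chi_\varepsilon|\le C\int_{\{\delta<2\varepsilon\}}\ell\to0$. The flow of $\chi_\varepsilon X$ preserves $\Omega$, so $J'(\chi_\varepsilon X)=0$. Applying (25) to $(1-\chi_\varepsilon)X$, we get
$$J'(X)=\int_\Omega\big(2\operatorname{Re}(QX\,\bar\partial\chi_\varepsilon)-\Lambda X\cdot\nabla\chi_\varepsilon\big)\,dx+o(1).$$
Integration by parts and Lemma 4 give (24). If $X$ is tangent to $\partial\mathcal C$, its flow preserves $\mathcal O^N$, so $J'(X)=0$. $\square$

### 4.4 Conservation laws

A *side* of $\Omega$ at $x\in\partial\Omega$ is a point $\xi\in\partial D$ with $\phi(\xi)=x$. We call it *good* if $\phi'$ has a nonzero angular limit at $\xi$ and (20) holds there. Since $\phi$ is Lipschitz, all sides at $x$ are good for $\mathcal H^1$-almost every $x$. At a good side we put
$$n=\nu\,\frac{\phi'}{|\phi'|},\qquad q=\frac{\rho}{|\phi'|^2},\qquad\theta=\frac q\Lambda\ge1 .$$
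The angular limit of $(Q/\Lambda)\circ\phi$ at such a side is $\theta\,\bar n^2$.

We now fix $x_0\in\partial\Omega$ and build a local model in a small disc $B$ centred at $0$.

- If $x_0\in\mathcal C$, let $\Psi(y)=x_0+y$ on $B$.
- If $x_0\in\partial\mathcal C$, let $\Psi$ be a conformal map from the upper half of $B$ onto the intersection of $\mathcal C$ with a neighbourhood of $x_0$. We require that $\Psi(0)=x_0$ and that the diameter be sent into $\partial\mathcal C$. By the Kellogg–Warschawski theorem [17], we may take $\Psi$ smooth on the closed half-disc, with $\Psi'\neq0$.

In both cases we set
$$O=\Psi^{-1}(\Omega),\qquad\hat Q=(Q\circ\Psi)\Psi'^2,\qquad\hat\Lambda=(\Lambda\circ\Psi)|\Psi'|^2 .$$
In the second case we add to $O$ its mirror image, and put $\hat Q(\bar y)=\overline{\hat Q(y)}$ and $\hat\Lambda(\bar y)=\hat\Lambda(y)$. The diameter is not included in $O$. The function $\hat\Lambda$ is Lipschitz and positive on $\overline B$.

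The sides of $O$ are those of $\Omega$, transported by $\Psi$, together with their mirror images in the second case. We still write $n$ for their normals. The function $Z=\hat Q/\hat\Lambda$ has boundary value $\theta\bar n^2$ at every good side. By (23) and Lemma 4, if $B$ is small, then $|Z|\ge\frac12$ and $\kappa=\bar\partial Z/Z\in L^{5/2}(O)$.

**Proposition 5.** *After shrinking $B$, the following properties hold.*

(a) *$Z$ is bounded in $O$.*

(b) *At $\mathcal H^1$-almost every point of $B\cap\partial O$, either there is one side and $\theta=1$, or there are two sides, with opposite normals and equal values of $\theta$.*

(c) *Equation (10) holds in $B$ for every integer $a\ge1$.*

*Proof (of Proposition 5).* The integral in (24) keeps its form under the substitution $X\circ\Psi=\Psi'\hat X$. We claim that
$$\int_O\big(\partial(\hat\Lambda X)-\bar\partial(\hat QX)\big)=0\quad\text{for all }X\in C_c^\infty(B;\mathbf C).\tag{26}$$
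In the interior case the real part vanishes by Proposition 4. In the boundary case it equals the real part of the integral over the upper half of $O$, with $X$ replaced by $X(y)+\overline{X(\bar y)}$. This field is tangent to the diameter, so Proposition 4 applies again. Replacing $X$ by $iX$ gives (26).

(a) Let $K=B\setminus O$. By (26), the distribution $\bar\partial(\hat Q1_O)+\partial(\hat\Lambda1_K)$ belongs to $L^{5/2}(B)$. Hence $\hat Q1_O+\mathcal B(\hat\Lambda1_K)$ is continuous in $B$. Its first term vanishes on $K$. By Lemma 2 the second term is bounded near $0$, and therefore so is the first.

(b) Let $V$ be a bounded continuous function in $O$ that vanishes near $\partial B$. Assume that $\bar\partial V\in L^1(O)$ and that $V$ has an angular limit at every good side. We apply Stokes' formula on the images of $\{\delta>\varepsilon\}$ and let $\varepsilon\to0$ by bounded convergence. The area formula for the Lipschitz map $\phi|_{\partial D}$ then gives
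$$\int_O\bar\partial V=\frac12\int_{B\cap\partial O}\ \sum_{\text{sides}}V\,n\;d\mathcal H^1 .\tag{27}$$
The conjugate formula holds for $\partial$, with $\bar n$ in place of $n$. Applied to (26), these formulas give
$$\sum_{\text{sides}}(\theta-1)\,\bar n=0\quad\mathcal H^1\text{-almost everywhere on }B\cap\partial O.\tag{28}$$

At a good side $\xi$ we have $\phi(\zeta)-\phi(\xi)\sim\phi'(\xi)(\zeta-\xi)$ in every Stolz angle. By Rouché's theorem, the image of any neighbourhood of $\xi$ in $D$ contains truncated sectors with axis $-n$ and opening arbitrarily close to $\pi$. The same holds for the sides of $O$. By injectivity, small sectors belonging to different sides at the same point are disjoint. Thus any two good sides at a point have opposite normals, and there are at most two. Now (28) gives (b).

(c) Let $X\in C_c^\infty(B;\mathbf C)$. Both $Z$ and $1/Z$ are bounded, so (27) and its conjugate yield
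$$\int_O\big(\bar\partial(XZ^a)-\partial(X\bar Z^{1-a})\big)=\frac12\int_{B\cap\partial O}X\sum_{\text{sides}}(\theta^a-\theta^{1-a})\,\bar n^{2a-1}\,d\mathcal H^1 .$$
By (b) the sum vanishes almost everywhere. With one side, $\theta=1$. With two sides, the terms cancel because $2a-1$ is odd. The vanishing of the left-hand side is exactly (10). $\square$

## 5 Regularity of optimal shapes

We can now prove the main result. The exponent $\alpha$ is the absolute constant of Lemma 3.

**Theorem 1.** *Let $\mathcal C$ be smooth, let $f,\psi_0,L,g$ be of class $C^2$, and assume (3). Let $\Omega$ be an optimal shape for (4), in the sense of Definition 1. Then $\Omega$ has finitely many components, and the following statements hold.*

(a) *The conformal map $\phi$ belongs to $C^{1,\alpha}(\overline D)$. Its derivative vanishes at no more than finitely many points $\xi_j\in\partial D$. Near each of them, $\phi'(\zeta)/(\zeta-\xi_j)$ is of class $C^\alpha$ and does not vanish.*

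(b) *Every $x\in\partial\Omega$ is of one of the following types, in suitable orthonormal coordinates centred at $x$.*

- *A simple point: near $x$, $\Omega=\{x_2>\gamma(x_1)\}$, with $\gamma\in C^{1,\alpha}$.*
- *A double point: near $x$, $\mathbf R^2\setminus\Omega=\{\gamma_-(x_1)\le x_2\le\gamma_+(x_1)\}$, with $\gamma_\pm\in C^{1,\alpha}$.*
- *A tip $\phi(\xi_j)$: near $x$, $\mathbf R^2\setminus\Omega=\{x_1\ge0,\ \gamma_-(x_1)\le x_2\le\gamma_+(x_1)\}$, with $\gamma_\pm\in C^{1,\alpha/2}$.*

*In the last two cases $\gamma_-\le\gamma_+$ and $\gamma_\pm(0)=\gamma_\pm'(0)=0$. In particular $\partial\Omega$ is a finite union of $C^{1,\alpha/2}$ arcs.*

(c) *The quantity $q=\int_0^T\partial_nu\,\partial_np\,dt$, computed on each side away from the tips, extends to a $C^\alpha$ function on $\partial D$. It satisfies $q\ge\Lambda$ everywhere and $q=\Lambda$ at the simple points lying in $\mathcal C$. Its two values at any double point are equal.*

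(d) *For every smooth compactly supported vector field $X$,*
$$J'(X)=\int_{\partial\Omega}\ \sum_{\text{sides}}(\Lambda-q)\,X\cdot n\;d\mathcal H^1 .$$

(e) *One has $\mathcal H^1(\partial\Omega)\le C|\Omega|$, where $C$ depends on the data but not on $N$ or $\Omega$.*

*Proof (of Theorem 1).* The number of components was shown to be finite in Section 3.

(a) Fix $\xi\in\partial D$ and consider the local model at $x_0=\phi(\xi)$. The substitution $y\mapsto ry$ preserves (10). It multiplies the $L^{5/2}$ norm of $\kappa$ by $r^{1/5}$ and the constant in (23) by $r^{1/4}$. By Proposition 5, for small $r$ all the hypotheses of Lemma 3 hold in the unit disc. We absorb this dilation into $\Psi$.

Let $\hat\phi=\Psi^{-1}\circ\phi$ on $D\cap B(\xi,r_1)$, with $r_1$ small. Let $\hat d$ be the distance function of Lemma 3. Near $\xi$ we have
$$\tfrac14\delta|\hat\phi'|\le\hat d\circ\hat\phi\le C\delta,$$
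by the one-quarter theorem and Proposition 1. Lemma 3 therefore gives
$$|(\log(h\circ\hat\phi))'|\le C\,(\hat d\circ\hat\phi)^{\alpha-1}|\hat\phi'|\le C\delta^{\alpha-1}.$$
By the Hardy–Littlewood criterion, $\log(h\circ\hat\phi)$ is $C^\alpha$ up to $\partial D$ near $\xi$. Since $Z=he^s$ with $s\in C^{1/5}$, and $\hat\phi$ is Lipschitz, the function $Q\circ\phi$ is $C^\alpha$ and nonvanishing there.

By Proposition 3,
$$\phi'^2=(\zeta-\xi)^k\,\frac{R}{Q\circ\phi},\qquad k\in\{0,2\}.$$
Thus $\phi'/(\zeta-\xi)^{k/2}$ is a continuous square root of a nonvanishing $C^\alpha$ function. This proves (a).

(b) By compactness, the part of $\Omega$ near $x$ comes from arbitrarily small neighbourhoods of the sides at $x$. At a side where $\phi'\ne0$, the map $\phi$ is a local $C^{1,\alpha}$ diffeomorphism up to the boundary. If all sides at $x$ are of this kind, the sector argument of Proposition 5 shows that there is either one side, or two with opposite normals. This gives the first two types.

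At $\xi_j$, part (a) shows that $\sqrt{\phi-x}$ is a local $C^1$ diffeomorphism up to the boundary. Hence the image under $\phi$ of any neighbourhood of $\xi_j$ contains sectors of opening close to $2\pi$, and there is no other side at $x$. Let $\tau$ be the arc length on $\partial D$, measured from $\xi_j$. When parametrized by $\tau^2$, the images of the two arcs issuing from $\xi_j$ have $C^{\alpha/2}$ derivatives, with the same nonzero initial value. They are therefore tangent graphs $\gamma_\pm$, and injectivity of $\phi$ in $D$ gives $\gamma_-\le\gamma_+$.

(c) Away from the points $\xi_j$, the chain rule gives
$$\int_0^T\partial_nu\,\partial_np\,dt=\rho/|\phi'|^2=|Q\circ\phi|.$$
The last function is $C^\alpha$ on all of $\partial D$, and $q\ge\Lambda$ follows from (20).

Suppose that $q>\Lambda$ at a side $\xi$ of a point $x\in\mathcal C$ that is not a tip. By Proposition 5(b), almost every side $\xi'$ near $\xi$ has a partner $\xi''\neq\xi'$ with the same image and the same value of $q$. Let $\xi'\to\xi$. Since $\phi$ is injective near $\xi$, the partners accumulate at a second side at $x$, where $q$ takes the value $q(\xi)$. This proves both remaining assertions.

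(d) The function $Q$ is bounded in $\Omega$, with boundary values $q\bar n^2$. Apply Stokes' formula to (24), as in (27).

(e) By (9) and $S(t)1\le w/t$, we have $|p|\le Cw$ on $(0,T/2)$ and $|u|\le Cw$ on $(T/2,T)$. Also $\int_0^T(|u|+|p|)\,dt\le Cw$. Hence $\int_0^T|up|\,dt\le Cw^2$, with $C$ depending only on the data. Dividing by $\delta^2$ and using Fatou's lemma, we get $\rho\le C|\partial_\nu W|^2$. By (20),
$$\mathcal H^1(\partial\Omega)\le\int_{\partial D}|\phi'|\le C\int_{\partial D}|\partial_\nu W|=C\mu(D)=C|\Omega|.\qquad\square$$

The same argument applies to the stationary equation considered by Šverák.

**Theorem 2.** *Let $\mathcal C$ be smooth, and let $f(x)$ and $L(x,z)$ be of class $C^2$, with $\Lambda=L(\cdot,0)>0$ on $\overline{\mathcal C}$. Let $J(\Omega)=\int_\Omega L(x,u)\,dx$, where $-\Delta u=f$ in $H^1_0(\Omega)$. Then all the conclusions of Theorem 1 hold for every optimal shape in $\mathcal O^N$, with $q=\partial_nu\,\partial_np$ and $-\Delta p=-L_z(x,u)$ in $H^1_0(\Omega)$.*

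*Proof (of Theorem 2).* We take $Q=4\,\partial u\,\partial p$, and omit the time integrals and the initial and final terms. The state equation enters at the following places.

- Lemma 1 follows from $|u-u'|\le\|f\|_{L^\infty(\mathcal C)}(w-w')$, and (9) is replaced by $|u|+|p|\le Cw$.
- Since $\Delta u$ and $\Delta p$ are bounded, Lemma 4 holds with $\ell$ bounded. The right-hand sides of (19) and (21) become constants.
- For $-\Delta y=F$ in $H^1_0(\Omega)$, formula (22) becomes
$$\int_\Omega Fe=\int_{\partial D_\varepsilon}(y\circ\phi)\,\partial_\nu U_\varepsilon-\int_{\Omega\setminus\Omega_\varepsilon}fy .$$
The choice $F=\operatorname{sign}e$ gives $\|e\|_1\le C\varepsilon$. The choice $y=p$ then gives (20).
- Formula (25) is obtained by differentiating the transported equation in $H^1_0(\Omega)$.

The remaining steps use only these facts. $\square$

*Remark 1.* Assumption (3) cannot be replaced by $\Lambda\ge0$. Take smooth data and any non-empty $E\in\mathcal O^N$, with state $u_E$. Let $0\le\chi\in C_c^\infty((0,T)\times E)$, $L=\chi\,(z^2-2zu_E)$ and $g=0$. Then $L$ is smooth and $\Lambda\equiv0$. Up to a constant, $J(\Omega)=\iint\chi\,(u-u_E)^2$, so $E$ is a global minimizer, however rough it is. Adding $\lambda|\Omega|$, for any $\lambda>0$, makes Theorem 1 applicable.

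*Remark 2.* The smoothness of $\partial\mathcal C$ was used only to build the local model at points of $\partial\mathcal C$. For a Lipschitz box, such as the rectangle of [7], the local descriptions in (a)–(c) hold near every point of $\partial\Omega$ that lies in $\mathcal C$ or on a smooth part of $\partial\mathcal C$. Statement (e) is unchanged.

## 6 Conclusions

We have determined the local structure of optimal shapes in Šverák's class, for the heat and Poisson equations in a smooth box, with $C^2$ data and an integral cost of the state that has a positive area weight. Their boundaries consist of finitely many arcs with Hölder continuous tangent. The two sides of the domain may touch tangentially, possibly along slits, and there are at most finitely many tips.

For such costs, the boundary expression of the gradient, on which algorithms like that of [7] are based, is valid at the optimum. The optimality condition has two forms. It is $q=\Lambda$ where the free boundary has one side, and $q_+=q_-\ge\Lambda$ where it has two.

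Several questions are not addressed here. The exponent $\alpha$ is not claimed to be optimal; the results of [8] suggest the value $1/2$. Integrands depending on $\nabla u$ are covered only when they reduce to (2), as in the third example of the introduction. We have not treated an area constraint in place of the area cost, nor the convergence of the iterative algorithm of [7].
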